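# The Memory Cost of Accelerating LMS beyond Stationarity: Stability, Tracking, and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least mean squares (LMS) algorithm stores one vector, but its convergence time grows linearly with the condition number $\kappa$ of the regressors. Least squares removes this dependence by storing a $d\times d$ matrix. Momentum is meant to recover part of that speed with the memory of LMS. We prove that, for nonstationary regressors, no algorithm can improve the exponent of $\kappa$ without paying the memory of least squares. For $\kappa$ from polynomial up to exponential in $d$, every deterministic filter with $O(d^2)$ bits needs $\Omega(\kappa)$ samples on some noise-free, persistently exciting sequence that least squares solves in $O(d\log\kappa)$ samples. Lowering the exponent by any fixed amount requires $\Omega(d^2\log\kappa)$ bits, which is tight. Under conditional excitation, filters with linear memory, randomized or not, gain at most logarithmic factors over block LMS. We also obtain lower bounds for tracking and for regret, the latter up to exponential horizons. The proofs rest on a transfer principle: against limited memory, a constant parameter can be made as hard to estimate as a drifting one.

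## 1. Introduction

An adaptive filter reads each observation once and retains only a summary of the past. The two classical summaries behave very differently. LMS keeps a vector, converges in time proportional to $\kappa$, and has regret of order $\sqrt T$ (Cesa-Bianchi et al., 1996). Least squares (LS) keeps a matrix, recovers a noise-free parameter as soon as the regressors span the space, and has regret of order $d\log T$ (Lai and Wei, 1982; Azoury and Warmuth, 2001).

Momentum is the best known attempt to bridge the two. It replaces $\kappa$ by $\sqrt\kappa$ for a fixed quadratic (Polyak, 1964), and a form of this gain survives for independent samples (Jain et al., 2018). Jin, Zheng and Guo (2026) analyzed momentum LMS without independence or stationarity, under the conditional excitation condition of Guo (1990). Their stability, tracking and regret bounds require small momentum and are no better than those of LMS. Yuan et al. (2016) and Sahu et al. (2026) identify other regimes in which momentum does not help. These results concern particular recursions. They leave open whether *some* inexpensive filter can substantially outperform LMS on general data.

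Answering this requires a memory lower bound. Following the work of Raz (2016) on parities, Sharan et al. (2019) showed that isotropic Gaussian regression to accuracy $\epsilon$ takes $\Omega(d\log\log(1/\epsilon))$ samples with subquadratic memory. OpenAI (2026) improved this to $\Omega(d\log(1/\epsilon))$. Sharan et al. also conjectured a polynomial dependence on $\kappa$ for independent Gaussian data. Dagan et al. (2019) proved quadratic space bounds for solving one streamed regression problem. For oracle models, see Marsden et al. (2022) and Menart et al. (2026). The result closest to ours in spirit is that of Blanchard (2024), who showed that gradient descent is Pareto-optimal for feasibility problems with a separation oracle. None of these works determines the exponent of $\kappa$ under persistent excitation.

We establish the following.

- First, every deterministic filter with $M$ bits has a worst-case convergence time $T$ satisfying $T+d^2\log\kappa\ge c\kappa\,2^{-CM/d^2}$, for $\kappa$ up to $2^{d/20}$. The bound keeps growing with $\kappa$ at fixed dimension, and it remains effective above $d^2$ bits.
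- Second, under conditional excitation, momentum and all other linear-memory methods gain at most logarithmic factors over block LMS. The linear dependence of the LMS tracking error on $\kappa$ is also unavoidable for deterministic filters.
- Finally, with a constant parameter and Gaussian noise, linear memory forces regret $\sqrt T$ up to logarithmic factors, for horizons up to $2^{d/20}$. Improving the exponent $1/2$ requires $\Omega(d^2\log T)$ bits.

Sections 2 and 3 describe the data and the algorithms, and Section 4 states the results. Section 5 proves the transfer principle, Section 6 derives the results from it, and Section 7 lists what remains open.

## 2. Problem formulation

The observations obey

$$y_{k+1}=\varphi_k^\top\theta_k+v_{k+1},\qquad k=0,1,2,\dots,$$

with $\varphi_k,\theta_k\in\mathbb R^d$ and $\|\varphi_k\|\le1$. The stream is *noise-free* if $v_k\equiv0$. As in a feedback system, the regressors may depend on the parameter and on the past, including the state of the filter.

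### 2.1 Notations and assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\log$ for the natural logarithm. The letters $c,C$ denote positive absolute constants that may change from line to line. The dimension $d$ always exceeds a sufficiently large absolute constant.

Fix an even integer $h$ with $2\le h\le d/200$, and a number $\alpha=1/\kappa\in(0,1/9]$. Put

$$R_i=\sum_{k=ih}^{(i+1)h-1}\varphi_k\varphi_k^\top,\qquad L=\Big\lceil \frac{12d}{h}\log\kappa\Big\rceil,\qquad \ell=hL\le13\,d\log\kappa .$$

Let $\mathcal F_i$ be generated by the data and the filter states up to the start of window $i$.

**Assumption 1 (conditional excitation).** For all $i$, almost surely, $R_i\le I$ and $\mathbb E[R_i\mid\mathcal F_i]\ge\alpha I$.

**Assumption 2 (persistent excitation).** For all $l$,

$$\alpha I\le\frac1L\sum_{i=lL}^{(l+1)L-1}R_i\le I. \tag{1}$$

**Remark 1.** Assumption 1 implies, up to a constant factor in $\alpha$, the excitation condition of Jin et al. (2026). On its own it allows informative samples to be rare, which slows down every algorithm. Condition (1) excludes this, because each long window of $\ell$ noise-free samples then determines a constant parameter. Our hard streams for parameter estimation satisfy (1), so their difficulty is due to memory.

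## 3. Filters with Limited Memory

**Definition 1.** An *$M$-bit filter* has a state $s_k$ in a set of at most $2^M$ elements, with $s_0$ fixed. Its estimate $\hat\theta_k$ is a function of $(k,s_k)$. Its prediction $\hat y_{k+1}$ is a Borel function of $(k,s_k,\varphi_k)$. The next state is drawn from a Borel transition kernel given $(k,s_k,\varphi_k,y_{k+1})$. The filter is *deterministic* if these kernels are point masses.

Computation is unrestricted, and the filter may be tuned to $h$, $\alpha$ and the horizon. With $w$-bit words, LMS, momentum LMS, Nesterov's method and Adam all have $M=O(dw)$, whatever their step-size schedules. Limited-memory and sketched Newton methods that store $k$ vectors have $M=O(kdw)$.

Our benchmarks are LS and *block LMS*. The latter starts from zero and applies the LMS correction once per window:

$$\hat\theta_{(i+1)h}=\hat\theta_{ih}+\sum_{k=ih}^{(i+1)h-1}\varphi_k\big(y_{k+1}-\varphi_k^\top\hat\theta_{ih}\big).$$

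Under Assumption 2 we use windows of length $\ell$ and step size $1/L$ instead. We measure drift and regret by

$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\|\theta_k-\theta_{k-1}\|\le\xi, \tag{2}$$

$$\mathrm{Reg}_T=\mathbb E\sum_{k<T}(\hat y_{k+1}-\varphi_k^\top\theta)^2 .$$

The following upper bounds are standard. A short proof is included in Section 6.4.

**Proposition 1.**

(a) Let the stream be noise-free with constant $\|\theta\|\le1$. Under either assumption, block LMS has mean square error at most $(1-\alpha)^i$ after $i$ of its windows. Under Assumption 2, LS is exact after $\ell$ samples.

(b) For noise-free streams satisfying Assumption 2 and (2), the asymptotic time-averaged error is at most $(2\kappa+1)\ell\xi$ for block LMS. It is at most $(\sqrt\kappa+2)\ell\xi$ for LS applied to the preceding long window.

(c) For constant $\|\theta\|\le1$ and independent $N(0,1)$ noise, LMS achieves $\mathrm{Reg}_T\le2\sqrt T$, and recursive LS achieves $\mathrm{Reg}_T\le 2+2d\log(1+T/d)$.

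In (a), words of $O(\log(d\kappa))$ bits suffice to reach any fixed accuracy, because rounding errors are amplified by at most a polynomial in $d$ and $\kappa$. Thus block LMS uses $O(d\log(d\kappa))$ bits and LS uses $O(d^2\log(d\kappa))$ bits.

## 4. Main Results

Memory enters all the bounds through

$$\omega=\log(ed/h)\cdot2^{21M/(hd)} .$$

Two choices of $h$ are of particular interest. If $h\ge M/d$, then $\omega=O(\log d)$. If $h$ is as large as allowed, then $\omega\le C2^{CM/d^2}$.

### 4.1 Stability Analysis

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. If

$$C\,d\,h\,\omega\log\kappa\le\kappa\le2^{d/20}, \tag{3}$$

then there is a multiple $T_*$ of $\ell$ with

$$T_*\ge c\kappa/\omega$$

such that the following holds. For every $M$-bit filter there are a constant parameter with $\|\theta\|\le1$ and a noise-free stream satisfying Assumption 1 for which, with probability at least $1/2$,

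1. condition (1) holds on every long window in $[0,T_*)$, and
2. $\|\hat\theta_k-\theta\|\ge1/4$ for every $k<T_*$.

**Remark 2.** Suppose $d\le M\le d^2/400$, and let $h$ be the least even integer with $h\ge M/d$. Block LMS needs $O(h\kappa)$ samples on these streams, whereas every $M$-bit filter needs $\Omega(\kappa/\log d)$. The possible gain over block LMS is therefore $O((M/d)\log d)$. For a momentum method, this is the word length times $\log d$.

For a deterministic filter, any realization in the event of Theorem 1 is a fixed hard sequence, so feedback plays no role in the next statement.

**Corollary 1.** Let $h$ be as large as allowed and let $\kappa\le2^{d/20}$. Suppose a deterministic $M$-bit filter reaches an error below $1/4$ within $T$ samples, on every noise-free sequence satisfying Assumption 2 with constant $\|\theta\|\le1$. Then

$$T+d^2\log\kappa\ \ge\ c\,\kappa\,2^{-CM/d^2}.$$

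In particular, if $T\le d^A\kappa^{1-\tau}$ with $A\ge2$, $0<\tau\le1/2$ and $\kappa\ge d^{4A/\tau}$, then

$$M\ge c\,\tau\,d^2\log\kappa .$$

**Remark 3.** If all long windows have the same Gram matrix, Polyak's method needs only $O(\sqrt\kappa\log\kappa)$ of them and stores three vectors. Corollary 1 shows that without this stationarity, the same rate costs as much memory as LS, up to a constant factor. For $\kappa=2^{d/20}$ and $M=O(d^2)$, the corollary gives an exponential lower bound on sequences that LS solves in $O(d^2)$ samples.

### 4.2 Tracking Analysis

**Theorem 2.** Assume (3). For every deterministic $M$-bit filter and every $\xi>0$, there is a deterministic noise-free stream satisfying Assumption 2 and (2), with bounded parameters, such that

$$\|\hat\theta_k-\theta_k\|\ge c\,\xi\kappa/\omega\qquad\text{for all }k\ge0 .$$

By Proposition 1(b), block LMS attains this exponent of $\kappa$, while LS attains the exponent $1/2$.

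### 4.3 Prediction Analysis

No excitation is assumed here, and $h$ is a free parameter of the bound.

**Theorem 3.** There are absolute constants $c,C>0$ such that the following holds whenever $Cd^2h^3\omega\le T\le2^{d/20}$. For every $M$-bit filter there are a constant parameter with $\|\theta\|\le1$ and adapted regressors for which, under independent $N(0,1)$ noise,

$$\mathrm{Reg}_T\ge c\sqrt{T/(h\omega)} .$$

**Remark 4.** With $M$ and $h$ as in Remark 2, the bound is

$$c\sqrt{\frac{T}{(M/d)\log d}} .$$

For linear memory it matches LMS up to logarithmic factors. It applies from $T\approx d^2$, up to logarithmic factors, which is where LS begins to outperform LMS.

With $h$ as large as allowed, either $\omega\ge cT/d^5$ or $\mathrm{Reg}_T\ge c\sqrt{T/(d\omega)}$. Hence, for $A\ge1$, $0<\tau\le 1/2$ and $d^{CA/\tau}\le T\le 2^{d/20}$, regret at most $d^AT^{1/2-\tau}$ requires $M\ge c\tau d^2\log T$.

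## 5. A Transfer Principle

We compare two experiments. In the first, the parameter is constant and every block of regressors must contain a small amount of fresh excitation. In the second, the equations perform a random walk and the parameter is redrawn among the solutions of the current equations, so that nothing can be learned. Both experiments are of our own making. The task is to show that failure in the second implies failure in the first.

We do this by averaging the filter's value function over the solution set of a block. Memory allows only about $2^M$ value functions at each time. We show that their averages are smooth in at least half of the directions normal to the solution set. Exciting these directions by an amount $\varepsilon$ then costs only $O(\varepsilon^2)$ per round.

Describing a learner's knowledge by affine subspaces goes back to Raz (2016). The smoothing estimate is inspired by the Fourier and determinant methods for $k$-plane transforms of Falconer (1980) and Drury (1984).

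### 5.1 The two experiments

Set

$$q=d-h,\quad r=h/2,\quad u=q/10,\quad j=\lceil h\log(ed/h)\rceil,\quad p=u/j,\quad \varrho=q/p=10j .$$

Since $h\le d/200$, we have $h\le j\le u/2$ and $p\ge2$. Write $\vartheta=(x,z)\in\mathbb R^h\times\mathbb R^q$, and let

$$\Theta=\{(x,z):\ \|x\|^2\le q,\ \ q\le\|z\|^2\le q+2^{-u}\}.$$

Let $\mathcal H$ be the set of symmetric $h\times h$ matrices $H\ge I$ with $\operatorname{rank}(H-I)\le r$. Below, $G,G_t\in\mathbb R^{h\times q}$ and $\eta,\eta_t\in\mathbb R^h$ have fresh independent $N(0,1)$ entries.

A *block* is a pair $(B,b)\in\mathbb R^{h\times q}\times\mathbb R^h$, representing the equations $x+Bz=b$. A *machine* has at most $2^{M+d}$ states. In round $t=1,\dots,N$ it reads a block $(B_t,b_t)$ and moves from $s_{t-1}$ to $s_t$ by a Borel kernel. It earns a Borel payoff $\pi_t(s_{t-1},B_t,b_t,z)\in[0,1]$. In this section, states are indexed by rounds.

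**Constant experiment.** A point $\vartheta\in\Theta$ is fixed. A *strategy* assigns to each round and state a *move* $(\bar B,H)\in\mathbb R^{h\times q}\times\mathcal H$. The move produces the block

$$B_t=\bar B+\frac{\varepsilon}{\sqrt q}H^{-1/2}G_t\Sigma_z^{1/2},\qquad b_t=x+B_tz, \tag{4}$$

where $\Sigma_z=I-zz^\top/(q+\|z\|^2)\ge I/3$.

**Drifting experiment.** If $t-1$ is a multiple of $\lfloor\varepsilon^{-2}\rfloor$, let $B_t^\circ$ be a fresh copy of $G/\sqrt q$; we call this a *restart*. Otherwise let $B_t^\circ=B_{t-1}$. A Borel rule selects $H_t\in\mathcal H$ and $b_t^\circ\in\mathbb R^h$ from $(t,s_{t-1},B_t^\circ)$, and

$$B_t=B_t^\circ+\frac{\varepsilon}{\sqrt q}H_t^{-1/2}G_t,\qquad b_t=b_t^\circ+\varepsilon H_t^{-1/2}\eta_t. \tag{5}$$

Each payoff is evaluated at a vector $z\sim N(0,I_q)$ that is independent of all blocks and states.

**Proposition 2 (transfer).** There is an absolute constant $c_0\in(0,1)$ with the following property. Let

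$$q2^{-u}\le\varepsilon^2\le\frac{c_0}{h^2\omega},\qquad N=\Big\lfloor\frac{c_0q}{\varepsilon^2h^2\omega}\Big\rfloor. \tag{6}$$

Suppose the expected total payoff is at most $2^{-3u}$ in every drifting experiment. Then there are $\vartheta\in\Theta$ and a strategy whose expected total payoff in the constant experiment is at most $1/4$.

Note that (6) implies $q\le N\le2^u$.

We use the Fourier transform $\hat f(\zeta)=\int f(z)e^{-i\zeta^\top z}dz$ and three classical facts.

- **Beckner (1975).** For $p\ge2$, $1/p+1/p'=1$ and $f$ on $\mathbb R^q$,
$$\int|\hat f|^p\le(2\pi)^q\big((p')^{p-1}/p\big)^{q/2}\|f\|_{L^{p'}}^p .$$
Since $(p')^{p-1}\le e$, Hölder's inequality gives
$$\int|\hat f|^p\le(2\pi)^q(e/p)^{q/2}\|f\|_{L^1}^{p-2}\|f\|_{L^2}^2. \tag{7}$$
- **Kolmogorov (1939).** For $\phi\in C^{2j}(\mathbb R)$ and $j\ge2$,
$$\|\phi''\|_\infty\le\tfrac\pi2\|\phi\|_\infty^{1-1/j}\|\phi^{(2j)}\|_\infty^{1/j}.$$
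- **Gaussian small balls.** For $z\sim N(0,I_n)$ and fixed $a$, the variable $\|z-a\|^2$ stochastically dominates $\chi_n^2$. For $0<t<1$, $\mathbb P(\chi_n^2\le tn)\le(te^{1-t})^{n/2}$.

### 5.2 Auxiliary lemmas

For a matrix $Y$ with $r$ columns, put $\delta(Y)=\det(I_r+Y^\top Y/\varrho)$. The first lemma shows that no rule can concentrate the walk (5).

**Lemma 1.** Let $X$ be any of the matrices $B_t^\circ,B_t$ of a drifting experiment. Then $\mathbb P(\|X\|>8)\le e^{-q}$. Moreover, for all fixed $Z\in\mathbb R^{q\times r}$ and $\Lambda\in\mathbb R^{h\times r}$,

$$\mathbb E\,\delta(Z-X^\top\Lambda)^{-4u}\le11^{4ur}\,\delta(\Lambda)^{-4u}. \tag{8}$$

*Proof.* At most $\varepsilon^{-2}$ steps have elapsed since the last restart. Hence, for unit vectors $a,a'$, the variable $a^\top Xa'$ is sub-Gaussian with variance proxy $2/q$. Taking $1/4$-nets of the two spheres gives
$$\mathbb P(\|X\|>8)\le9^{h+q}e^{-4q}\le e^{-q}.$$

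Next we show that $\delta(Z-X^\top\Lambda)^{-4u}$ is a supermartingale between restarts. A step adds to $Y=Z-X^\top\Lambda$ a sum of terms $ga^\top$. The vectors $g\sim N(0,I_q)$ are independent, and the vectors $a\in\mathbb R^r$ are determined by the past. It suffices to treat one term. Since $\delta(YO)=\delta(Y)$ for orthogonal $O$, we may assume that the term changes only one column $y$ of $Y$.

Let $Y'$ consist of the other columns, and set $Q=(I_q+Y'Y'^\top/\varrho)^{-1}$. Then

$$\delta(Y)=\det(I+Y'^\top Y'/\varrho)\,(1+y^\top Qy/\varrho). \tag{9}$$

Here $\Pi\le Q\le I$, where $\Pi$ projects onto the orthogonal complement of the columns of $Y'$. The Laplacian of $y\mapsto(1+y^\top Qy/\varrho)^{-4u}$ is a positive multiple of

$$\frac{2(4u+1)\|Qy\|^2}{\varrho+y^\top Qy}-\operatorname{tr}Q\ \le\ 8u+2-(q-r)\ \le\ 0 .$$

This bounded function is therefore superharmonic, and its Gaussian averages do not exceed its value at the center.

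It remains to prove (8) for $X=G/\sqrt q$. After multiplying $Z$ and $\Lambda$ on the right by the same orthogonal matrix, the columns of $\Lambda$ are orthogonal, with norms $l_1,\dots,l_r$. The columns $y_i$ of $Y$ are then independent Gaussians with covariances $(l_i^2/q)I$. Repeated use of (9) gives

$$\delta(Y)\ge\prod_{i=1}^r(1+\|\Pi_iy_i\|^2/\varrho),$$

where $\Pi_i$ is a projection that depends only on the earlier columns and has rank $n\ge9u$.

Log-convexity of the Gamma function gives $\mathbb E(\chi_n^2)^{-4u}\le(n-8u)^{-4u}\le u^{-4u}$. Conditionally on the earlier columns, it follows that

$$\mathbb E(1+\|\Pi_iy_i\|^2/\varrho)^{-4u}\le\min\{1,(10\varrho/l_i^2)^{4u}\}\le11^{4u}(1+l_i^2/\varrho)^{-4u}.$$

Multiplying these bounds proves (8). ∎

Let $g:\mathbb R^d\to[0,1]$ be Borel and vanish outside $\Theta$. Let $\gamma$ be the $N(0,I_q)$ density, and define

$$f_{g,B}(b)=\int g(b-Bz,z)\gamma(z)\,dz,\qquad \Psi_g(B)=\operatorname*{ess\,sup}_bf_{g,B}(b),$$

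$$m_g=\iint g(x,z)\gamma(z)\,dx\,dz=\int f_{g,B}(b)\,db .$$

We measure the roughness of $f_{g,B}$ by

$$D_g(B)=m_g^{-(p-1)r}\int\delta(\Lambda)^{4u}\prod_{i=1}^r|\hat f_{g,B}(\lambda_i)|^p\,d\Lambda,\qquad\Lambda=(\lambda_1,\dots,\lambda_r),$$

with $D_g=0$ if $m_g=0$.

**Lemma 2.** For fixed $g$, and $X$ as in Lemma 1, $\mathbb E D_g(X)\le e^{3qr}$.

*Proof.* Put

$$a_\lambda(z)=\gamma(z)\int g(x,z)e^{-i\lambda^\top x}dx,$$

so that $\hat f_{g,B}(\lambda)=\hat a_\lambda(B^\top\lambda)$. We have $\|a_\lambda\|_{L^1}\le m_g$, and Plancherel's theorem gives

$$\int\|a_\lambda\|_{L^2}^2\,d\lambda\le(2\pi)^{h-q/2}m_g .$$

Let $F_\lambda$ be the Fourier transform of $a_\lambda(z)e^{\|z\|^2/(2p)}$. Then $\hat a_\lambda$ is the convolution of $F_\lambda$ with the $N(0,I/p)$ density. By Jensen's inequality and the bound $e^{-p\|y\|^2/2}\le(1+\|y\|^2/\varrho)^{-4u}$,

$$|\hat f_{g,B}(\lambda)|^p\le\int\big(1+\|\zeta-B^\top\lambda\|^2/\varrho\big)^{-4u}\,\nu(\lambda,\zeta)\,d\zeta, \tag{10}$$

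where $\nu(\lambda,\zeta)=(p/2\pi)^{q/2}|F_\lambda(\zeta)|^p$ does not depend on $B$. On the support of $a_\lambda$ we have $e^{\|z\|^2/(2p)}\le e^{q/p}$. Thus (7) yields

$$\iint\nu\le(2\pi)^he^{3q/2}m_g^{p-1}\le e^{2q}m_g^{p-1}.$$

Insert (10) in the definition of $D_g$, and apply Hadamard's inequality $\delta(Y)\le\prod_i(1+\|y_i\|^2/\varrho)$. With $Z=(\zeta_1,\dots,\zeta_r)$, this gives

$$D_g(X)\le m_g^{-(p-1)r}\iint\frac{\delta(\Lambda)^{4u}}{\delta(Z-X^\top\Lambda)^{4u}}\prod_{i=1}^r\nu(\lambda_i,\zeta_i)\,d\Lambda\,dZ .$$

By (8), the expectation is at most $(11^{4u}e^{2q})^r\le e^{3qr}$. ∎

**Lemma 3.** Fix $g$ and $B$, and write $m,\Psi,D$ for $m_g,\Psi_g(B),D_g(B)$.

(a) If $\|B\|\le8$, then $m\le C^j\Psi$.

(b) $\Psi\le C^jm^{1-1/p}D^{1/(rp)}$.

(c) Let $\|B\|\le8$, and put $B'=B+\varepsilon H^{-1/2}G/\sqrt q$ and $b'=b^\circ+\varepsilon H^{-1/2}\eta$. Then

$$\sup_{H\in\mathcal H,\ b^\circ}\mathbb E f_{g,B'}(b')\ \ge\ (1-\varepsilon^2)\Psi-C\varepsilon^2hj\,\Psi^{1-1/u}D^{1/(ru)} .$$

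*Proof.* Write $f=f_{g,B}$. If $\|B\|\le8$, then $f$ vanishes outside the ball of radius $13\sqrt q$. This ball has volume at most $(Cq/h)^{h/2}\le C^j$, which proves (a).

For (b) and (c), we may assume $m>0$ and $D<\infty$.

*Choice of $H$.* Put $w_H(\lambda)=1+\lambda^\top H^{-1}\lambda/\varrho$, and

$$J=\inf_{H\in\mathcal H}\ (\det H)^{(p-1)/2}\int w_H^{2u}|\hat f|^p\,d\lambda .$$

For $H_i=I+\sum_{l\le i}\lambda_l\lambda_l^\top/\varrho$, we have

$$\delta(\Lambda)=\det H_r=\prod_{i=1}^rw_{H_{i-1}}(\lambda_i).$$

Since $4u\ge2u+r(p-1)/2$ and $\det H_{i-1}\le\det H_r$,

$$\delta(\Lambda)^{4u}\ge\prod_{i=1}^r(\det H_{i-1})^{(p-1)/2}\,w_{H_{i-1}}(\lambda_i)^{2u}.$$

Integrating in the order $\lambda_r,\dots,\lambda_1$ gives $J^r\le m^{(p-1)r}D$. As $m>0$, we have $J>0$. Choose $H$ attaining the infimum within a factor $2$.

A direct integration gives

$$\int w_H^{-j}\,d\lambda=(\det H)^{1/2}(\pi\varrho)^r\,\frac{\Gamma(j-r)}{\Gamma(j)}\le(20\pi)^r(\det H)^{1/2}.$$

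Apply Hölder's inequality to the factors $|\hat f|w_H^{2j}$ and $w_H^{-j}$, using $jp=u$ and $w_H^{-jp'}\le w_H^{-j}$. We obtain

$$A:=\int|\hat f|\,w_H^j\,d\lambda\le(20\pi)^r(2J)^{1/p}\le C^jm^{1-1/p}D^{1/(rp)}. \tag{11}$$

Fourier inversion now proves (b).

*Smoothness.* By (11), $f$ agrees almost everywhere with a $C^{2j}$ function. We use this version, whose supremum is $\Psi$. For a unit vector $a$, the function $\phi(t)=f(b^\circ+tH^{-1/2}a)$ satisfies $\|\phi^{(2j)}\|_\infty\le\varrho^jA$. Kolmogorov's inequality, (11) and (a) give

$$\|\phi''\|_\infty\le Cj\,\Psi^{1-1/j}A^{1/j}\le Cj\,\Psi^{1-1/u}D^{1/(ru)} .$$

By Taylor's formula, $\mathbb E\eta=0$ and $\mathbb E\|\eta\|^2=h$,

$$\mathbb Ef\big(b^\circ+\sqrt2\,\varepsilon H^{-1/2}\eta\big)\ge f(b^\circ)-C\varepsilon^2hj\,\Psi^{1-1/u}D^{1/(ru)}. \tag{12}$$

*Perturbing $B$.* Given $z$, the vector $b'-B'z$ has law $N(b^\circ-Bz,\ \varepsilon^2vH^{-1})$, where $v=1+\|z\|^2/q$. On $\Theta$ we have $2\le v\le2+2^{-u}/q$. Hence this density is everywhere at least $(2/v)^{h/2}\ge1-\varepsilon^2$ times the density with $v=2$.

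Since $g\ge0$, the quantity $\mathbb Ef_{g,B'}(b')$ is at least $1-\varepsilon^2$ times the left side of (12). Taking the supremum over $b^\circ$ proves (c). ∎

### 5.3 Proof of Proposition 2

*Step 1: value functions.* For $\vartheta\in\Theta$, put $V_N=0$ and

$$V_{t-1}(s,\vartheta)=\inf_{(\bar B,H)}\mathbb E\big[\pi_t(s,B_t,b_t,z)+V_t(s_t,\vartheta)\big],$$

where the block is drawn from (4) and $s_{t-1}=s$. The law of $B_t$ is a nondegenerate Gaussian, so it is continuous in total variation as a function of the move. The infimum may therefore be taken over a fixed countable dense set, and $V_t$ is Borel.

Define $g_{t,s}=V_t(s,\cdot)/N$ on $\Theta$, and $g_{t,s}=0$ elsewhere. These functions take values in $[0,1]$ and are fixed before any drifting experiment is chosen.

Write $g_t=g_{t,s_t}$ and $K=2^{20(M+d)/(hq)}$. Note that $hjK\le Ch^2\omega$. Bounding $D_{g_t}$ by $\sum_sD_{g_{t,s}}$ and applying Lemma 2 gives, for every $X$ as in Lemma 1,

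$$\big(\mathbb ED_{g_t}(X)\big)^{1/(ru)}\le\big(2^{M+d}e^{3qr}\big)^{1/(ru)}=e^{30}K. \tag{13}$$

This is the only use of the memory bound.

*Step 2: the drifting experiment.* Select $(H_t,b_t^\circ)$ to attain, within $e^{-q}$, the supremum in Lemma 3(c) for $g=g_{t-1}$ and $B=B_t^\circ$. Continuity in total variation again allows a Borel selection from a countable set. Put

$$U_t=\mathbb E\Psi_{g_{t-1}}(B_t^\circ),\qquad Z_t=\mathbb E\Psi_{g_t}(B_t).$$

We apply Lemma 3(c) on the event $\|B_t^\circ\|\le8$, and use $\Psi\le1$ on its complement. Hölder's inequality and (13) then yield

$$\mathbb Ef_{g_{t-1},B_t}(b_t)\ge U_t-aU_t^{1-1/u}-2e^{-q},\qquad a=C\varepsilon^2hjK. \tag{14}$$

*Step 3: each drifting round is a legal move.* Condition on the past and on $(B_t^\circ,H_t,b_t^\circ)$. Draw $z\sim N(0,I_q)$ independently, and set $x=b_t-B_tz$.

Conditioning further on $\vartheta=(x,z)$ amounts to conditioning on $z$ and on $\eta_t-G_tz/\sqrt q$. The rows of $G_t$ then remain independent Gaussians, with shifted means and covariance $\Sigma_z$. Thus, given $\vartheta$, the block has the form (4). By the definition of $V_{t-1}$,

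$$g_{t-1}(\vartheta)\le\mathbb E\big[\pi_t/N+g_t(\vartheta)\ \big|\ \vartheta,\text{ past}\big].$$

The inequality is trivial for $\vartheta\notin\Theta$. Take expectations, and recall that $z$ is independent of the blocks and states. With $P_t=\mathbb E\pi_t$, we get

$$\mathbb Ef_{g_{t-1},B_t}(b_t)\le P_t/N+\mathbb Ef_{g_t,B_t}(b_t)\le P_t/N+Z_t. \tag{15}$$

The last inequality holds because $b_t$ has a conditional density given $B_t$, and there are finitely many states.

*Step 4: restarts.* If round $t+1$ is not a restart, then $U_{t+1}=Z_t$. If it is, Lemma 3(b), Hölder's inequality and (13) give

$$Z_t\le(CK)^j(\mathbb Em_{g_t})^{1-1/p}.$$

The fresh matrix is independent of $s_t$ and has norm at most $8$ with probability at least $1/2$. Lemma 3(a) therefore gives $\mathbb Em_{g_t}\le2C^jU_{t+1}$. Hence, at a restart,

$$Z_t\le(CK)^jU_{t+1}^{1-1/p}. \tag{16}$$

*Step 5: iteration.* Put $U_{N+1}=Z_N=0$, and

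$$e_t=\frac{2^{-3u}}N+\sum_{i<t}\Big(\frac{P_i}N+2e^{-q}\Big),\qquad W_t=U_t+e_t .$$

Since $N\le2^u$ and $\sum_iP_i\le2^{-3u}$, we have $W_t\ge2^{-4u}$ and $W_{N+1}\le3\cdot2^{-3u}/N$. In particular, $W_t^{-1/u}\le16$ and $W_t^{-1/p}\le16^j$. By (14) and (15),

$$(1-16a)W_t\le Z_t+e_{t+1}.$$

The right side equals $W_{t+1}$ when there is no restart. At a restart it is at most $(CK)^jW_{t+1}$, by (16). There are at most $2N\varepsilon^2$ restarts after the first round.

By (6), $a\le Cc_0$ and $N\varepsilon^2hjK\le Cc_0q$. For $c_0$ small enough, we conclude that

$$U_1\le W_1\le\exp(CN\varepsilon^2hjK)\,W_{N+1}\le3\cdot2^{-5u/2}/N. \tag{17}$$

Finally, let $\vartheta=(\eta-B_1^\circ z,\,z)$. The $\chi_q^2$ density is at least $1/(6\sqrt q)$ on $[q,q+1]$. Given $\|z\|^2\le2q$, Markov's inequality shows that $\|\eta-B_1^\circ z\|^2\le q$ with probability at least $1/2$. Hence $\mathbb P(\vartheta\in\Theta)\ge2^{-2u}$, and

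$$U_1\ge\mathbb Ef_{g_0,B_1^\circ}(\eta)=\mathbb Eg_0(\vartheta)\ge2^{-2u}\inf_\Theta V_0(s_0,\cdot)/N .$$

With (17), this gives $\inf_\Theta V_0(s_0,\cdot)\le3\cdot2^{-u/2}<1/8$. Choose $\vartheta$ with $V_0(s_0,\vartheta)<1/8$, and for each round and state choose a move within $1/(8N)$ of the infimum. The expected total payoff is at most $1/4$. ∎

## 6. Proofs of the Main Results

Put $\sigma=9\sqrt{3q}$. A block $(B,b)$ is presented to the filter as $h$ samples. The regressors are the rows of $[I\ \ B]/9$, and the noise-free outputs are the entries of $b/\sigma$.

In the constant experiment, these samples are consistent with $\theta=\vartheta/\sqrt{3q}$, which has norm at most $1$. If $\|B\|\le8$, their Gram matrix is at most $I$.

### 6.1 Proof of Theorem 1

Define $\varepsilon$ by

$$\frac{\varepsilon^2h}{7680\,q}=324\,\alpha .$$

For $C$ large enough in (3), condition (6) holds, $L\le N\le\kappa$, and $hN\ge c\kappa/\omega$. Set $T_*=\ell\lfloor N/L\rfloor\ge hN/2$.

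*The filter fails.* Let the machine run the filter on each block. Say that the filter *scores* in a round if either of the following occurs:

- $\|B\|>8$;
- for one of the $h$ estimates of that round, the last $q$ coordinates of $\sqrt{3q}\,\hat\theta_k$ lie within $\sqrt q/2$ of $z$.

Let $\pi_t$ be the probability of scoring, over the randomization of the filter.

In a drifting experiment, $z$ is independent of the estimates. Each estimate therefore scores with probability at most $\mathbb P(\chi_q^2\le q/4)\le2^{-4.5u}$. By Lemma 1, the expected total payoff is at most

$$N\big(h2^{-4.5u}+e^{-q}\big)\le2^{-3u}.$$

Proposition 2 now supplies $\vartheta$ and a strategy under which, with probability at least $3/4$, the filter never scores. On that event, all $\|B_t\|\le8$, and all errors are at least $1/(2\sqrt3)>1/4$.

*Persistent excitation.* We use a small-ball and covering argument of the type in Simchowitz et al. (2018). Fix a unit vector $w=(w_x,w_z)$, and put $X_t=w_x+B_tw_z$.

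If $\|w_z\|\le1/16$ and $\|B_t\|\le8$, then $\|X_t\|^2\ge1/5\ge324\alpha$.

Suppose instead that $\|w_z\|>1/16$. By (4), $X_t$ is conditionally Gaussian given the past, with covariance

$$\frac{\varepsilon^2}{q}\,(w_z^\top\Sigma_zw_z)\,H^{-1}.$$

At least $r$ of its eigenvalues are at least $v_0=\varepsilon^2/(768q)$. Whatever the conditional mean,

$$\mathbb E\big[e^{-3\|X_t\|^2/(2v_0)}\ \big|\ \text{past}\big]\le2^{-r}.$$

Since $v_0r/5=324\alpha$, Markov's inequality gives, for any $n$ consecutive rounds and conditionally on their past,

$$\mathbb P\Big(\sum_t\|X_t\|^2\le324\,\alpha n\Big)\le e^{0.3rn}2^{-rn}\le e^{-rn/3}. \tag{18}$$

Take $n=L$, so that the right side is at most $\alpha^{2d}$. Apply (18) to each long window, and to each point with $\|w_z\|>1/16$ in a $\sqrt\alpha$-net of the unit sphere. The net has at most $(3/\sqrt\alpha)^d\le\alpha^{-d}$ points, so the total failure probability is at most $N\alpha^d\le1/4$.

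When all $\|B_t\|\le8$, the map $w\mapsto(\sum_t\|X_t\|^2)^{1/2}$ is $\sqrt{65L}$-Lipschitz. Outside the failure event, it is therefore at least

$$(18-\sqrt{65})\sqrt{\alpha L}\ge9\sqrt{\alpha L}$$

on the whole sphere. This is the lower bound in (1), and the upper bound was noted above. Both conclusions of the theorem thus hold together with probability at least $1/2$.

*Conditional excitation.* We modify the stream only outside that event or after the horizon. From the first round with $\|B_t\|>8$ onward, and in any case after round $N$, present in each window $h$ distinct coordinate vectors chosen uniformly at random. Such a window has Gram matrix at most $I$, with mean $(h/d)I\ge4\alpha I$.

For a window that starts before the switch, fix a unit vector $w$. By the first case above or by (18) with $n=1$, the following event has conditional probability at least $1-e^{-1/3}>1/4$: either the switch occurs in this window, or $w^\top R_iw\ge4\alpha$. Hence $\mathbb E[R_i\mid\mathcal F_i]\ge\alpha I$, and Assumption 1 holds. ∎

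### 6.2 Proofs of Corollary 1 and Theorem 2

For the corollary, we have $\omega\le C2^{CM/d^2}$. If (3) holds, take a realization in the event of Theorem 1 and extend its first $T_*$ samples periodically. This sequence satisfies Assumption 2, so $T\ge T_*\ge c\kappa/\omega$. If (3) fails, then $d^2\log\kappa\ge c\kappa/\omega$. This proves the first claim.

Under the hypotheses of the second claim, $T+d^2\log\kappa\le2\kappa^{1-3\tau/4}$. Since $\kappa^{\tau/4}\ge d^2$ and $d$ is large, it follows that $2^{CM/d^2}\ge\kappa^{\tau/2}$. ∎

For Theorem 2, divide time into periods of length $T_*$, and put $\rho=\xi T_*/2$. At the start of each period, regard the filter, started from its current time and state, as a new $M$-bit filter. Apply Theorem 1 after rescaling outputs and estimates by $\rho$, and take a realization in the stated event.

During the period, the parameter is constant with norm at most $\rho$, condition (1) holds, and every error is at least $\rho/4$. The parameter jumps by at most $2\rho$ between periods, so (2) holds. Finally, $\rho/4=\xi T_*/8\ge c\xi\kappa/\omega$. ∎

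### 6.3 Proof of Theorem 3

Put $n=\lceil\sqrt{Th\omega}\,\rceil$ and $\varepsilon^2=\sigma^2/n=243q/n$. The assumed range of $T$ implies (6), and

$$N=\Big\lfloor\frac{c_0n}{243h^2\omega}\Big\rfloor,\qquad Nhn\le T,\qquad hN\ge c\sqrt{T/(h\omega)} .$$

In each round, present every row of the block $n$ times, with independent $N(0,1)$ noise. If $\|B\|>8$, present zero regressors instead. Also present zero regressors after round $N$.

Call a round *easy* if $\|B\|\le8$ and the total squared difference between the predictions and the noise-free outputs is at most $2^{-24}h$. The machine generates the noise, runs the filter, and counts the easy rounds. It has at most $2^M(N+1)\le2^{M+d}$ states.

For $t<N$, let $\pi_t=\mathbf 1\{\|B\|>8\}$. Let $\pi_N$ be the probability that $\|B\|>8$ or that the final count is at least $N/2$.

Consider a round of a drifting experiment, and condition on the past and on $B_t$, with $\|B_t\|\le8$. Then $b_t$ is Gaussian with covariance $\varepsilon^2H_t^{-1}$. Condition also on all observations and filter states of the round. The vector $b_t$ is still Gaussian, now with covariance

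$$\big(\varepsilon^{-2}H_t+n\sigma^{-2}I\big)^{-1}=\varepsilon^2(H_t+I)^{-1}.$$

This matrix has at least $r$ eigenvalues equal to $\varepsilon^2/2$.

Let $\bar y\in\mathbb R^h$ contain the average prediction for each row. By convexity, the loss in the round is at least $\|\sigma\bar y-b_t\|^2/\varepsilon^2$, which stochastically dominates $\chi_r^2/2$. So the round is easy with conditional probability at most

$$\mathbb P(\chi_r^2\le2^{-22}r)\le(2^{-22}e)^{h/4}\le2^{-5h}.$$

Using $h\ge2$ and $q\le N\le 2^u$, the expected total payoff is at most

$$Ne^{-q}+2^N2^{-5hN/2}\le2^{-3u}.$$

By Proposition 2, there are a constant parameter and a strategy such that, with probability at least $3/4$, all $\|B_t\|\le8$ and more than half of the rounds are not easy. Therefore

$$\mathrm{Reg}_T\ge\tfrac34\cdot\tfrac N2\cdot2^{-24}h\ge c\sqrt{T/(h\omega)} .\qquad∎$$

### 6.4 Proof of Proposition 1

(a) The error of block LMS is multiplied by $I-R_i$ in window $i$, and $(I-R_i)^2\le I-R_i$. Taking conditional expectations gives the claim. The argument for long windows is the same, and LS is exact because their Gram matrix is invertible.

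(b) Let $R$ be the Gram matrix of long window $l$, which starts at time $k_0$. Let $V_l$ be the variation of the parameter from time $k_0$ to time $k_0+\ell$. Summation by parts gives

$$\sum_k\varphi_k\varphi_k^\top(\theta_k-\theta_{k_0})=\sum_iR^{(i)}(\theta_i-\theta_{i-1}),\qquad0\le R^{(i)}\le R .$$

The block LMS errors at the starts of windows therefore satisfy $e_{l+1}\le(1-\alpha)e_l+2V_l$, and the error inside window $l$ is at most $e_l+V_l$. Since $\|R^{-1}R^{(i)}\|\le\sqrt\kappa$, the LS error during window $l+1$ is at most $(\sqrt\kappa+1)V_l+V_{l+1}$. Averaging over $l$ gives both bounds.

(c) Write $\tilde\theta_k=\theta-\hat\theta_k$. LMS with step size $\mu\le1$ satisfies

$$\mathbb E\|\tilde\theta_{k+1}\|^2\le\mathbb E\|\tilde\theta_k\|^2-\mu\,\mathbb E(\varphi_k^\top\tilde\theta_k)^2+\mu^2 .$$

Sum over $k$ and take $\mu=T^{-1/2}$.

For recursive LS, put $S_k=I+\sum_{i<k}\varphi_i\varphi_i^\top$ and $a_k=\varphi_k^\top S_k^{-1}\varphi_k\le1$. The conditional mean increment of $\tilde\theta_k^\top S_k\tilde\theta_k$ is

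$$\frac{a_k-(\varphi_k^\top\tilde\theta_k)^2}{1+a_k}.$$

Sum over $k$, and use $\sum_ka_k/(1+a_k)\le\log\det S_T\le d\log(1+T/d)$. ∎

## 7. Conclusion

Beyond stationarity, the linear dependence of LMS on the condition number and its square-root regret are consequences of its memory. Improving the first exponent costs order $d^2\log\kappa$ bits, which already suffices for least squares. Improving the second costs order $d^2\log T$ bits. The absence of acceleration in the worst-case theory of momentum LMS therefore cannot be repaired by a sharper analysis or by another recursion.

Three limitations remain. First, Theorem 1 leaves a factor $h\omega$ between the lower bound and block LMS. Under Assumption 2 alone, with $M=O(d^2)$, this factor is $O(d\log\kappa)$. Second, the theorem does not cover condition numbers below the range (3). Third, for randomized filters our regressors depend on the state of the filter. The results consequently do not address randomized filters on sequences fixed in advance, or the independent Gaussian setting of the conjecture of Sharan et al. (2019).
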